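# Smooth Boosting and the Limits of Proper Learning with Malicious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servedio's smooth boosting algorithm learns a linear threshold function of margin $\gamma$ to accuracy $\epsilon$ at malicious noise rate $\Omega(\epsilon\gamma)$, and its hypothesis is again a linear threshold function. Under the randomized Exponential Time Hypothesis, we show that this is essentially the limit for polynomial time algorithms with such hypotheses. In the setting of Winnow the rate $\epsilon\gamma$ is optimal up to a constant factor. For every other $p$-norm with $p\ge2$ it is optimal up to a factor $2^{O(\sqrt{\log(1/\gamma)\log\log(1/\gamma)})}$. The same conclusions hold for the number of mistakes per corrupted example in online learning. Without a margin, the optimal rate in $\Re^n$ is $\epsilon/n^{1-o(1)}$, up to logarithmic factors in $1/\epsilon$, and the minimum number of errors of a linear threshold function on $m$ examples cannot be approximated within $m^{1-c}$ for any $c>0$. All of these results come from one elementary reduction, which uses no PCP theorem.

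## 1 Introduction

How much corrupted data can an efficient learner withstand? In Valiant's malicious noise model [23], each example is replaced with probability $\eta$ by one of an adversary's choosing. Given unlimited time, a learner can reach accuracy $\epsilon$ at a noise rate proportional to $\epsilon$ [18].

For linear threshold functions the known efficient algorithms tolerate far less. A general transformation of Kearns and Li [18] gives rate $\tilde\Omega(\epsilon/n)$ in $\Re^n$. For data with $p$-norm margin $\gamma$, Servedio [21] used smooth boosting to reach $\Omega(\epsilon\gamma)$, and observed that Perceptron, Winnow and the online $p$-norm algorithms [13] give the same rate. He also proved that his booster is as smooth as a booster can be, up to a constant factor. This leaves open whether some entirely different algorithm could do much better.

We answer this question for *proper* learners, which, like all the algorithms just named, output a linear threshold function. We place no restriction on how the hypothesis is found, and we do not ask it to have a margin or a small norm.

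### 1.1 Malicious Noise and Sparse Solutions

Suppose that the learner's weight vector must be a probability distribution over some large alphabet, and that the target is a point mass. Choose a random $1/s$ fraction of the alphabet, and present an example which asserts that this set has weight well below $1/s$. The target contradicts the assertion with probability $1/s$, and otherwise satisfies it with margin about $1/s$. A distribution which is spread over far more than $s$ symbols almost always contradicts it. Thus noise at a rate comparable to the margin can force the learner to return a distribution with roughly $s$ atoms.

To exploit this we need a linear system, whose unknowns are several distributions, for which finding any solution with $s$ atoms per distribution is hard. The difficulty is that the norm of the target is the number of distributions. For a tight bound, this number must not grow with $s$.

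Our system describes a clique one vertex at a time, and keeps only a short fingerprint of the vertices chosen so far. Fingerprints are too short to determine cliques in general. On a distribution with few atoms, however, most members of a small fixed family of hash functions are nearly injective. A sparse solution therefore loses almost no information, and a clique can be decoded from it. We construct the system in Section 2.

### 1.2 Optimal Noise Rates for Linear Threshold Functions

Write $\Gamma(z)=2^{\sqrt{\log z\log\log z}}=z^{o(1)}$. Under the randomized Exponential Time Hypothesis we obtain the following limits on proper learners which run in polynomial time. The implied constants depend on the degree of the polynomial.

| Setting | Known achievable rate | Limit proved here |
|---|---|---|
| $p=\infty$ (Winnow) | $\Omega(\epsilon\gamma)$ [21] | $O(\epsilon\gamma)$, Theorem 3 |
| $2\le p<\infty$ | $\Omega(\epsilon\gamma)$ [21] | $\epsilon\gamma\,\Gamma(1/\gamma)^{O(1)}$, Theorem 4 |
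| no margin | $\tilde\Omega(\epsilon/n)$ [18] | $(\epsilon/n)\,\Gamma(n)^{O(1)}$, Theorem 6 |

These limits already hold when $\epsilon$ is inverse polylogarithmic in $1/\gamma$, or in $n$ for the last row. Section 4 gives the corresponding statements for online learning.

The earlier lower bounds that we know of are either far from tight or confined to particular algorithms. For $p=2$, Diakonikolas, Kane and Manurangsi [9] ruled out a ratio $\epsilon/\eta$ of $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$ for proper learners if NP $\ne$ RP. Assuming also the Sliding Scale Conjecture, they ruled out $(1/\gamma)^c$ for some $c>0$. Their bounds for other norms [10] concern constant ratios. Without a margin, hardness was known for ratios $2^{\log^c n}$ with $c<1$ [1, 2]; see [12, 14] for weak learning, and [7] for arbitrary hypotheses under an average-case assumption. Ratios near $1/\gamma$ were known to be necessary for convex surrogates [3, 20] and for kernel methods [8].

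## 2 Sparse Marginal Systems

In this section we turn a clique problem into a system of constraints on probability distributions. A clique gives a solution made of point masses, while any sufficiently sparse approximate solution gives a clique.

### 2.1 Preliminaries

Logarithms are to base two. For $f\in\Re^\Sigma$ and $X\subseteq\Sigma$ let $f(X)=\sum_{a\in X}f_a$. For a map $\phi:\Sigma\to\Sigma'$ let $(\phi_*f)_y=f(\phi^{-1}(y))$.

A *marginal system* consists of *blocks* $\alpha$, each with a finite alphabet $\Sigma_\alpha$, and of *links* $\alpha\to\alpha'$, each with a map $\phi:\Sigma_\alpha\to\Sigma_{\alpha'}$. A *labeling* picks one symbol in each block so that every link maps the symbol of $\alpha$ to that of $\alpha'$. Distributions $\mu_\alpha$ on the alphabets *$\delta$-satisfy* a link if $\|\phi_*\mu_\alpha-\mu_{\alpha'}\|_1\le\delta$.

Our input is a graph $G$ whose vertices form $T\ge2$ parts $V_1,\dots,V_T$, each identified with $[Q]$. A *$T$-clique* has one vertex in each part. We may assume that every two parts are joined by at least one edge. Given an integer $s\ge2$, set
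$$\delta=\frac1{20T^3},\qquad K=\frac4\delta,\qquad R=\frac{1000\,sQ}{\delta^2}.$$
Let $H_1,\dots,H_K:[R]\times[Q]\to[R]$ be independent uniformly random functions. The *loss* of $H_k$ on a distribution $\mu$ is the minimum, over all maps $\mathrm{Dec}:[R]\to[R]\times[Q]$, of $\Pr_{a\sim\mu}[\mathrm{Dec}(H_k(a))\ne a]$. The next lemma is the usual existence argument for lossless expanders (see [5]).

**Lemma 1.** *With probability at least $0.99$ the following holds. For every distribution $\mu$ on $[R]\times[Q]$ with at most $10s$ atoms, the average over $k$ of the loss of $H_k$ on $\mu$ is at most $\delta$.*

*Proof.* Fix a set $S$ of size $j\le10s$ and reveal the $Kj$ values $H_k(a)$, $a\in S$, one at a time. Each repeats an earlier value of the same function with probability at most $j/R$. The probability of $4j$ or more repeats is therefore at most
$$\binom{Kj}{4j}(j/R)^{4j}\le\left(\frac{ej}{\delta R}\right)^{4j}.$$
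There are at most $(eRQ/j)^j$ sets of size $j$, and $j/R\le\delta^2/(100Q)$. Hence the probability that some set has this many repeats is at most
$$\sum_{j=1}^{10s}\left(e^5Q\delta^{-4}(j/R)^3\right)^j\le\sum_{j\ge1}(e^5\,10^{-6})^j<0.01 .$$
Otherwise $\mathbf E_k|H_k(S)|\ge(1-\delta)|S|$ whenever $|S|\le10s$. The decoder which returns the most probable preimage succeeds with probability $\int_0^1|H_k(\{a:\mu_a>z\})|\,dz$. The average of this over $k$ is at least $1-\delta$. □

### 2.2 The Fingerprint System

The system is given in Figure 1. A string $b\in[K]^{t-1}$ specifies which hash functions were used to fingerprint the first $t-1$ vertices. The block $\mathsf P_b$ holds the fingerprint $r$ and the next vertex $\sigma$. The block $\mathsf M_{b,i}$ holds the fingerprint and remembers the $i$-th vertex. The block $\mathsf E_{b,i}$ checks that the remembered vertex is adjacent to the new one.

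> **Blocks.** For $1\le t\le T$, $b\in[K]^{t-1}$ and $1\le i<t$:
>
> - $\mathsf P_b$ has alphabet $[R]\times V_t$;
> - $\mathsf M_{b,i}$ has alphabet $[R]\times V_i$;
> - $\mathsf E_{b,i}$ has alphabet $\{(r,\sigma,\sigma')\in[R]\times V_t\times V_i:\sigma\text{ is adjacent to }\sigma'\}$.
>
> **Links.** Every block has an identity link to itself. In addition:
>
> 1. $\mathsf E_{b,i}\to\mathsf P_b$ maps $(r,\sigma,\sigma')$ to $(r,\sigma)$;
> 2. $\mathsf E_{b,i}\to\mathsf M_{b,i}$ maps $(r,\sigma,\sigma')$ to $(r,\sigma')$;
> 3. for $t<T$ and $k\in[K]$, $\mathsf E_{b,i}\to\mathsf M_{bk,i}$ maps $(r,\sigma,\sigma')$ to $(H_k(r,\sigma),\sigma')$;
> 4. for $t<T$ and $k\in[K]$, $\mathsf P_b\to\mathsf M_{bk,t}$ maps $(r,\sigma)$ to $(H_k(r,\sigma),\sigma)$.

**Fig. 1.** The fingerprint system.

A *path* is a string in $[K]^{T-1}$. A block is on a path if its string $b$ is a prefix of the path, and a link is on a path if both its ends are. All paths have the same number of links, which is at most $3T^2$.

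**Observation 1** *There are at most $T^2K^{T-1}=T^{O(T)}$ blocks, whatever the values of $s$ and $Q$. Their alphabets have total size at most $sQ^3T^{O(T)}$.*

### 2.3 Proof of Correctness

**Lemma 2.** *If $G$ has a $T$-clique then the fingerprint system has a labeling.*

*Proof.* Let $\sigma_1,\dots,\sigma_T$ be the clique. Put $r_b=1$ for the empty string, and $r_{bk}=H_k(r_b,\sigma_t)$ for $b\in[K]^{t-1}$. Give $\mathsf P_b$, $\mathsf M_{b,i}$ and $\mathsf E_{b,i}$ the symbols $(r_b,\sigma_t)$, $(r_b,\sigma_i)$ and $(r_b,\sigma_t,\sigma_i)$. □

**Theorem 1.** *Suppose that the conclusion of Lemma 1 holds. Let each block carry a distribution with at most $10s$ atoms, and suppose that for at least half of the paths, every link on the path is $\delta$-satisfied. Then $G$ has a $T$-clique.*

*Proof.* For a path $k_1\cdots k_{T-1}$, let $\ell_t$ be the loss of $H_{k_t}$ on the distribution of the block $\mathsf P_{k_1\cdots k_{t-1}}$. This distribution does not depend on $k_t$, so $\mathbf E\,\ell_t\le\delta$ for a random path. By Markov's inequality, at least two thirds of the paths have $\sum_t\ell_t\le3T\delta$. Fix such a path on which every link is $\delta$-satisfied. Write $P_t$, $M_{t,i}$ and $E_{t,i}$ for the distributions along it, and $\mathrm{Dec}_t$ for a decoder which attains $\ell_t$.

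We define maps $D_t:[R]\to V_1\times\dots\times V_{t-1}$. The map $D_1$ returns the empty tuple, and
$$D_{t+1}(r')=(D_t(r),\sigma),\qquad\text{where }(r,\sigma)=\mathrm{Dec}_t(r').$$

First we show that the remembered vertices agree with the decoded ones. Let $e_{t,i}$ be the probability that $\sigma'\ne D_t(r)_i$ when $(r,\sigma')\sim M_{t,i}$. Link 4 gives $e_{t+1,t}\le\ell_t+\delta$. Now let $i<t$ and draw $(r,\sigma,\sigma')\sim E_{t,i}$. By link 2,
$$\Pr[\sigma'\ne D_t(r)_i]\le e_{t,i}+\delta. \tag{1}$$
If $t<T$, link 1 shows that $\mathrm{Dec}_t$ fails to recover $(r,\sigma)$ with probability at most $\ell_t+\delta$. When neither failure occurs we have $\sigma'=D_{t+1}(H_{k_t}(r,\sigma))_i$. Link 3 then gives $e_{t+1,i}\le e_{t,i}+\ell_t+3\delta$. Consequently every $e_{t,i}$ is at most $6T\delta$.

Next let $z_t$ be the probability that $(D_t(r),\sigma)$ is not a clique when $(r,\sigma)\sim P_t$. Thus $z_1=0$. For $t\ge2$, links 1, 2 and 4 show that the law of $r$ is within $3\delta$ of the image of $P_{t-1}$ under $H_{k_{t-1}}$. So $D_t(r)$ fails to be a clique with probability at most $z_{t-1}+\ell_{t-1}+3\delta$.

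Under $E_{t,i}$ the vertices $\sigma$ and $\sigma'$ are always adjacent. By (1) and link 1, the probability under $P_t$ that $\sigma$ is not adjacent to $D_t(r)_i$ is at most $e_{t,i}+2\delta\le7T\delta$. Therefore
$$z_t\le z_{t-1}+\ell_{t-1}+3\delta+7T^2\delta .$$
Summing over $t$ gives $z_T\le6T\delta+7T^3\delta<1$, so a $T$-clique exists. □

### 2.4 Comparison with Other Gap Constructions

Consistency between marginal distributions is the basic constraint of the Sherali–Adams relaxations [22], and absorbing a long input into a short hash one piece at a time is familiar from cryptography [6]. Here the role of collision resistance is played by the sparsity of the solution.

Gaps have been created without the PCP theorem in parameterized complexity, notably by Karthik, Laekhanukit and Manurangsi [17] and by Lin [19] for set cover. The closest statement to Theorem 1 is that of Guruswami, Ren and Sandeep [15], who recover a satisfying assignment from short lists of locally consistent partial assignments. In their construction the number of lists grows with the list size. Our applications depend on the two features in Observation 1: the number of blocks is independent of $s$, and the size of the system is linear in $s$.

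## 3 Hardness of Learning Linear Threshold Functions with Malicious Noise

We now express the fingerprint system as a distribution over labeled examples.

### 3.1 The Learning Model and the Hardness Assumption

Let $2\le p\le\infty$ and $\frac1p+\frac1q=1$. In the *$p$-norm problem with margin $\gamma$*, all examples $x\in\Re^n$ have $\|x\|_p\le1$, and there is a target $u$ with $\|u\|_q\le1$. A clean example is drawn from an unknown distribution $\mathcal D$ on which $|u\cdot x|\ge\gamma$, and is labeled $\mathrm{sign}(u\cdot x)$. Each example is replaced with probability $\eta$ by an arbitrary one.

A *proper learner tolerates rate $\eta$* if with probability at least $9/10$ it outputs a hypothesis $\mathrm{sign}(v\cdot x+t)$ whose error under $\mathcal D$ is at most $\epsilon$. The algorithm of [21] does this for $\eta=\epsilon\gamma/32$.

We use the randomized Exponential Time Hypothesis (ETH) through the following consequence [16]: *there is a constant $c_E>0$ such that no bounded-error randomized algorithm decides 3-colorability of $N$-vertex graphs in time $O(2^{c_EN})$.*

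There is a standard way to pass from coloring to cliques. Split the $N$ vertices into $T$ nearly equal groups, and let $V_t$ consist of all color assignments to group $t$. Join two assignments from different groups if together they properly color the vertices of those groups. After padding with isolated vertices we have $Q=3^{\lceil N/T\rceil}$, and a $T$-clique exists if and only if the original graph is 3-colorable.

### 3.2 Testing a Marginal System

A learner will supply arbitrary real vectors $f_\alpha\in\Re^{\Sigma_\alpha}$. We must certify that they are close to sparse distributions, using inequalities whose slack is of order $\delta/s$. When the alphabets are much larger than $s$, this slack could hide a great deal of negative weight in tiny entries. The positivity tests below deal with this problem.

Let $c>0$ be a sufficiently small rational absolute constant, and set
$$\Lambda=\lceil\log(120s)\rceil,\quad \zeta=c\delta,\quad \theta=\frac\zeta s,\quad \kappa=\frac{\zeta}{\Lambda^2},\quad \beta=\frac\kappa{100},\quad \theta_\rho=\theta\lceil\sqrt{\rho s}\,\rceil .$$
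We write $X\sim(\Sigma,\rho)$ for a set which contains each element of $\Sigma$ independently with probability $\rho$. A *test* is a random affine form in the vectors $f_\alpha$, together with a *density* $\rho$. It *fails* if its value is at most $-\theta_\rho$. Figure 2 lists the tests of one link. There are at most $2\Lambda^2$ of them besides the sparsity test.

> Let the link be $\alpha\to\alpha'$ with map $\phi:\Sigma\to\Sigma'$, and let $f=f_\alpha$, $g=f_{\alpha'}$. Each $\pm$ is a uniformly random sign.
>
> 1. **Sparsity** ($\rho=1/s$): $\pm f(X)$, where $X\sim(\Sigma,1/s)$.
> 2. **Mass** ($\rho=1$): $\pm(f(\Sigma)-1)$.
> 3. **Agreement** ($\rho=1$): $\pm(f(\phi^{-1}(Y))-g(Y))$, where $Y\sim(\Sigma',1/2)$.
> 4. **Positivity**, one test for each pair of integers $0\le i,j\le\Lambda$ ($\rho=\kappa2^{-i-j}$): $f(X\cap\phi^{-1}(Y))$, where $Y\sim(\Sigma',\kappa2^{-i})$ and $X\sim(\Sigma,2^{-j})$ are independent.

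**Fig. 2.** The tests of a link.

Call a link *good* if its sparsity test fails with probability at most $4^{-12}$ and each of its other tests fails with probability at most $2\beta$. If $f_\alpha$ has between $1$ and $10s$ entries greater than $\theta$, let $\mu_\alpha$ be the distribution obtained by keeping those entries and normalizing. Otherwise let $\mu_\alpha$ be any point mass.

**Lemma 3.** *If a link and the identity links at both its ends are good, then the distributions $\mu_\alpha$ $\delta$-satisfy it.*

We prove Lemma 3 in Appendix A.

### 3.3 The Distribution of Examples

Let $\Re^n$ have one coordinate for each symbol of each block, and an additional coordinate $0$ with unit vector $e_0$. A draw of a test is then a coefficient vector $a\in\{0,\pm1\}^n$, where $a_0$ is the constant term. Put $\lambda=200\cdot4^{12}\,T^2\epsilon$, and generate a vector $z$ as follows.

- Choose a uniform path and a uniform link on it.
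- With probability $\lambda$, draw the sparsity test of the link. With probability $1/4$, draw one of its other tests, chosen uniformly. With the remaining probability, set $z=e_0$ and stop.
- If the drawn vector $a$ has more than $\rho n/\beta$ nonzero entries, *discard* it and set $z=e_0$. Otherwise set $z=a+\theta_\rho e_0$.

Each test has at most $\rho n$ nonzero entries in expectation, so it is discarded with probability at most $\beta$. Let $\mathcal P$ be the distribution of the labeled example $\langle yz,y\rangle$, where $y$ is a uniformly random sign.

**Theorem 2.** *There are absolute constants $c_0>0$ and $c_1\in\mathbb N$ with the following property. Let $s\ge T^2/c_0$ and $\epsilon\le c_0/(T^5\log^4s)$. Then $s\le n\le sQ^3T^{c_1T}$, and:*

1. *If $G$ has a $T$-clique, there is a vector $u$ with $\|u\|_1=1$ such that, except with probability at most $\eta_0=T^2\epsilon/(c_0s)$, an example $\langle x,y\rangle\sim\mathcal P$ satisfies both*
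$$y(u\cdot x)\ge\frac{\|x\|_\infty}{sT^{c_1T}}\qquad\text{and}\qquad y(u\cdot x)\ge\frac{\|x\|_2}{sQ^2T^{c_1T}\log s}.$$
2. *If $G$ has no $T$-clique and the conclusion of Lemma 1 holds, every linear threshold function has error greater than $4\epsilon$ under $\mathcal P$.*

*Proof.* For small $c_0$ we have $\lambda\le1/4$, so $\mathcal P$ is well defined. The upper bound on $n$ is Observation 1, and $n\ge R\ge s$.

For part 1, take the labeling of Lemma 2. Let $u'$ be $1$ on coordinate $0$ and on the chosen symbols, and $0$ elsewhere. Then $\|u'\|_1\le T^{O(T)}$. On these point masses the mass and agreement tests have value $0$, and the positivity tests are nonnegative. The sparsity test has value $0$ unless $X$ contains the chosen symbol. So, except with probability at most $\lambda/s\le\eta_0$, either $z=e_0$ or $u'\cdot z\ge\theta_\rho$.

The case $z=e_0$ is immediate. In the other case $\|z\|_\infty\le2$, and
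$$\|z\|_2\le\theta_\rho+\sqrt{\rho n/\beta}\le\theta_\rho\left(1+\frac1\theta\sqrt{\frac n{s\beta}}\right).$$
Now $\theta_\rho\ge\theta=\Omega(1/(sT^3))$, $1/\beta=O(T^3\log^2s)$ and $n/s\le Q^3T^{O(T)}$. Both inequalities follow for $u=u'/\|u'\|_1$.

For part 2, suppose that $\mathrm{sign}(v\cdot x+t)$ has error at most $4\epsilon$. It can be correct on both $\langle z,1\rangle$ and $\langle-z,-1\rangle$ only if $v\cdot z>0$. Hence $\Pr[v\cdot z\le0]\le8\epsilon$. Since $z=e_0$ with probability at least $1/2$, we have $v_0>0$. Let $f_\alpha$ be the part of $v/v_0$ which lies in block $\alpha$. A test which is not discarded fails exactly when $v\cdot z\le0$.

For a given path, let $F_1$ be the sum over its links of the probability that the sparsity test fails without being discarded. Let $F_2$ be the corresponding sum over all the other tests. For a random path,
$$\mathbf E F_1\le\frac{3T^2\cdot8\epsilon}{\lambda}\le\frac{4^{-12}}8,\qquad \mathbf E F_2\le4\cdot3T^2\cdot2\Lambda^2\cdot8\epsilon\le\frac\beta4,$$
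where the last step uses the bound on $\epsilon$. By Markov's inequality, at least half of the paths have both $F_1\le4^{-12}/2$ and $F_2\le\beta$. Discarding accounts for at most $\beta$ more in each test, so every link on such a path is good. Lemma 3 and Theorem 1 now produce a $T$-clique, a contradiction. □

### 3.4 Putting the Pieces Together

Scale each example of $\mathcal P$ by the power of two which brings its $\infty$-norm, or alternatively its $2$-norm, into $(1/2,1]$. This at most halves the margin in Theorem 2. Part 2 is unaffected, because $z$ and $-z$ are scaled alike.

Suppose that a proper learner tolerates rate at least $\eta_0$ at this margin. To decide whether $G$ has a $T$-clique, we run the learner on examples from $\mathcal P$, stopping it if it exceeds its time bound. We then estimate the error of its hypothesis on $O(1/\epsilon)$ fresh examples.

If a clique exists, $\mathcal P$ is a mixture of a clean distribution with at most an $\eta_0$ fraction of other examples, so a malicious oracle can produce it. With probability $9/10$ the hypothesis then has error at most $\epsilon+\eta_0\le2\epsilon$ under $\mathcal P$. If no clique exists, with probability $0.99$ every hypothesis has error greater than $4\epsilon$. This is a bounded-error algorithm, and each example takes $\mathrm{poly}(n)$ time to generate for the parameters below.

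**Theorem 3.** *Assume randomized ETH. For every $C$ there is an $A$ such that the following holds for all fixed rational $\gamma\le1/A$ and $\epsilon\le1/(A\log^4(1/\gamma))$. No proper learner for the $\infty$-norm problem with margin $\gamma$ and accuracy $\epsilon$ runs in time $O(n^C)$ and tolerates malicious noise at rate $A\epsilon\gamma$.*

*Proof.* Let $T$ be a constant, and put $A=4T^{c_1T+5}/c_0$ and $s=\lfloor1/(2\gamma T^{c_1T})\rfloor$. Then $1/(4\gamma T^{c_1T})\le s\le1/\gamma$. So the conditions of Theorem 2 hold, the margin is at least $\gamma$, and $\eta_0\le A\epsilon\gamma$. Since $n=O(Q^3)$, the procedure above decides 3-colorability in time $O(3^{(3C+O(1))N/T})$. For a sufficiently large $T=O((C+1)/c_E)$, this contradicts ETH. □

In particular, no proper learner with running time $\mathrm{poly}(n,1/\gamma,1/\epsilon)$ improves on $\epsilon\gamma$ by a factor which is unbounded as $\gamma\to0$. Up to a constant factor, smooth boosting is an optimally noise tolerant proper learner for $p=\infty$.

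The choice of norm matters here. For $p=2$ and fixed $\gamma$, a margin error of at most $\eta$ can be turned into a linear threshold function of error $1.01\eta+\epsilon$ in time $\mathrm{poly}(n/\epsilon)\,2^{\tilde O(1/\gamma^2)}$ [9]. A lower bound for finite $p$ must therefore let $\gamma$ shrink with the input.

**Theorem 4.** *Assume randomized ETH. For every $C$ there is an $A$ such that, for each $2\le p\le\infty$, no proper learner for the $p$-norm problem runs in time $O((n/(\epsilon\gamma))^C)$ and tolerates malicious noise at rate $\epsilon\gamma\,\Gamma(1/\gamma)^A$ for all small $\gamma$. This holds even if $\epsilon=\lceil\log(1/\gamma)\rceil^{-7}$.*

*Proof.* For a small constant $\omega>0$ take
$$T=\left\lceil\sqrt{N/\log N}\right\rceil,\qquad s=2^{\lceil\omega N\rceil},\qquad \gamma=\frac1{2sQ^2T^{c_1T}\log s}. \tag{2}$$
Both $Q$ and $T^T$ are $2^{O(\sqrt{N\log N})}$. Hence $n$ and $1/\gamma$ lie between $s$ and $s\,\Gamma(s)^{O(1)}$, where the constant depends on $\omega$. Since $\epsilon=\Theta(N^{-7})$ and $T^5\log^4s=O(N^{6.5})$, Theorem 2 applies for large $N$. It gives $\eta_0\le\epsilon\gamma\,\Gamma(1/\gamma)^A$ for a suitable $A$.

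Scale the examples in the $2$-norm. As $\|x\|_p\le\|x\|_2$ and $\|u\|_q\le\|u\|_1$, the margin is at least $\gamma$ for every $p\ge2$. The total running time is $s^{O(C+1)}$, which contradicts ETH if $\omega$ is small enough. □

The adversary in these proofs is oblivious, so both theorems also apply to proper agnostic learning against the best margin error, as studied in [9].

## 4 Comparison with Online Algorithms

An online algorithm is *proper* if it announces a linear threshold function before each trial and predicts with it. Say that it has *mistake bound $(m_0,B)$* if it makes at most $m_0+Bk$ mistakes in expectation on every sequence for which some target has margin at least $\gamma$ on all but $k$ examples.

The $p$-norm algorithms achieve $B=O(1/\gamma)$ [13], and it is this coefficient which yields the agreement between online and PAC bounds found in [21]. The next theorem shows that both kinds of algorithm have met the same computational limit.

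**Theorem 5.** *Assume randomized ETH. For every $C$ there is an $A$ such that neither of the following proper online algorithms exists.*

1. *For $p=\infty$ and a fixed rational $\gamma\le1/A$: an algorithm with $B\le1/(A\gamma)$ for which $m_0$ and the time per trial are $O(n^C)$.*
2. *For some $2\le p\le\infty$ and all small $\gamma$: an algorithm with $B\le1/(\gamma\,\Gamma(1/\gamma)^A)$ for which $m_0$ and the time per trial are $O((n/\gamma)^C)$.*

*Proof.* Use the instances from the proofs of Theorems 3 and 4, with $2C+2$ in place of $C$, and enlarge $A$ so that $B\eta_0\le\epsilon/10$. Run the algorithm on $m=\lceil100(m_0+1)/\epsilon\rceil$ independent examples from $\mathcal P$.

If $G$ has a $T$-clique, the expected number of mistakes is at most $0.11\epsilon m$. So there are fewer than $2\epsilon m$ with probability at least $0.9$. If $G$ has none and the conclusion of Lemma 1 holds, each trial is a mistake with conditional probability greater than $4\epsilon$. A Chernoff bound then gives at least $2\epsilon m$ mistakes with probability $0.99$. Counting mistakes thus decides the clique problem, and we reach the same contradictions as before. □

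## 5 The Kearns–Li Rate is Nearly Optimal

Without a margin, the natural parameter is the dimension. The transformation of [18], applied to linear programming, is a proper learner which tolerates rate $\tilde\Omega(\epsilon/n)$. Because the size of the fingerprint system is linear in $s$, our reduction nearly matches this rate too.

**Theorem 6.** *Assume randomized ETH. For every $C$ there is an $A$ such that no proper learner for linear threshold functions over $\Re^n$ runs in time $O((n/\epsilon)^C)$ and tolerates malicious noise at rate $(\epsilon/n)\,\Gamma(n)^A$ for all large $n$. This holds even if $\epsilon=\lceil\log n\rceil^{-7}$ and the coordinates of the examples are rationals of $O(\log n)$ bits.*

*Proof.* Use the values of $T$ and $s$ in (2). Since $s\le n\le s\,\Gamma(s)^{O(1)}$, we have $\eta_0\le(\epsilon/n)\,\Gamma(n)^{O(1)}$. The rest is as in Theorem 4. □

The underlying optimization problem is *Minimum Disagreement*: given $m$ labeled points in $\Re^n$, find the least number of errors made by a linear threshold function. It can be approximated within a factor $O(n)$ in polynomial time [1], and within a factor $m$ by testing separability.

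**Theorem 7.** *Assume randomized ETH. For every $C$ there is an $A$ such that no randomized $O(m^C)$-time algorithm approximates Minimum Disagreement within a factor $m/\Gamma(m)^A$ on instances with $n\le m$. In particular, for every $c'>0$, neither the factor $m^{1-c'}$ nor the factor $n^{1-c'}$ is achievable in polynomial time.*

*Proof.* Use (2) with $\epsilon=N^{-7}$, and draw $m=nN^{15}$ examples from $\mathcal P$. If $G$ has a $T$-clique, then with probability $0.99$ the target makes at most $100\eta_0m\le\Gamma(m)^{O(1)}$ errors.

Suppose that $G$ has none. Linear threshold functions have VC dimension $n+1$, and $m=Nn/\epsilon^2$. So with high probability all their empirical errors are within $\epsilon$ of their true errors. By Theorem 2, each then makes at least $3\epsilon m\ge m/\Gamma(m)$ errors. For large $A$, the stated approximation distinguishes the two cases. □

## 6 Conclusions and Further Work

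Under randomized ETH, the malicious noise rates known for proper learning of linear threshold functions are essentially the best possible. For Winnow's norm the match is within a constant factor.

Three questions remain open. First, our results say nothing about learners with unrestricted hypotheses. For $p=2$ such learners are known to gain a factor $\sqrt{\log(1/\gamma)}$ [4, 20], and we do not know whether they can gain a polynomial factor. Second, our positivity tests must try every scale, which is why $\epsilon$ is inverse polylogarithmic. Does Theorem 3 hold for an accuracy independent of $\gamma$? Third, the factor $\Gamma$ comes from balancing the number of paths against the size of each part of the graph. Is a factor of this unusual size inherent for finite $p$?

## A Proof of Lemma 3

Throughout, the constants in $O(\cdot)$ are absolute and do not depend on $c$. We put $\delta'=\sqrt c\,\delta$, so that $\zeta=\sqrt c\,\delta'$. We write $f=f^+-f^-$ for the decomposition of a vector into positive and negative parts. We begin with an anticoncentration estimate, proved by Esseen's method [11].

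**Lemma 4.** *Let $\rho\le1/2$, $\xi>0$ and $X\sim(\Sigma,\rho)$. If $\Pr[|f(X)|>\xi]\le0.02$, then $\sum_a\min(f_a^2,\xi^2)\le10\xi^2/\rho$.*

*Proof.* For $0\le t\le1/\xi$ we have $\mathbf E\cos(tf(X))\ge0.98\cos1-0.02\ge1/2$. Therefore
$$\frac14\le\left|\mathbf E\,e^{\mathrm itf(X)}\right|^2=\prod_a\bigl(1-2\rho(1-\rho)(1-\cos tf_a)\bigr)\le\exp\Bigl(-\rho\sum_a(1-\cos tf_a)\Bigr).$$
Take logarithms and average over $t\in[0,1/\xi]$. The lemma follows from $1-\frac{\sin x}x\ge\frac17\min(x^2,1)$ and $7\ln4<10$. □

Fix a link as in Lemma 3, with the notation of Figure 2. Let $S=\{a:|f_a|>\theta\}$, and write $f=h+l$, where the *heavy* part $h$ is supported on $S$ and the *light* part $l$ on its complement. Define $S'$ and $g=h'+l'$ in the same way.

**Step 1: the light parts are small.** The sparsity test gives $\Pr[|f(X)|>\theta]\le4^{-11}$ for $X\sim(\Sigma,1/s)$. By Lemma 4,
$$|S|+\|l\|_2^2/\theta^2\le10s. \tag{3}$$
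So $X$ misses $S$ with probability at least $(1-1/s)^{10s}\ge4^{-10}$. This event is independent of $l(X)$, and on it $f(X)=l(X)$. Hence $|l(X)|\le\theta$ with probability at least $3/4$.

The variable $l(X)$ has mean $l(\Sigma)/s$ and variance at most $10\theta^2$, so it is within $5\theta$ of its mean with probability at least $0.6$. It follows that $|l(\Sigma)|\le6\zeta$. The mass test gives $|f(\Sigma)-1|\le\theta_1=O(\zeta)$. Thus
$$l(\Sigma)=O(\zeta),\qquad\|l\|_2=O(\zeta/\sqrt s),\qquad h(\Sigma)=1+O(\zeta). \tag{4}$$
The identity link of $\alpha'$ is good, so (3) and (4) also hold for $g$.

**Step 2: the heavy parts nearly agree, up to the effect of $l$.** Let $w=\phi_*f-g$. The agreement test gives $\Pr[|w(Y)|>\theta_1]\le4\beta\le0.02$. No entry has $|w_y|>2\theta_1$, since otherwise adding $y$ to $Y$ or removing it would show that this probability is at least $1/2$. Lemma 4 now yields $\|w\|_2=O(\theta_1)=O(\zeta/\sqrt s)$.

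Let $J=\phi(S)\cup S'$, so that $|J|\le20s$. Let $\nu=\phi_*l$ and $W=\nu^-(J)$. We have
$$\nu=(h'-\phi_*h)+(w+l').$$
The first bracket is supported on $J$ and has sum $O(\zeta)$. The second has $2$-norm $O(\zeta/\sqrt s)$, so by Cauchy–Schwarz its restriction to $J$ has $1$-norm $O(\zeta)$. Hence $\nu(J)=O(\zeta)$. Together with (4) this gives
$$\nu^+(J)\le W+O(\zeta),\qquad\nu(\Sigma'\setminus J)=O(\zeta),\qquad\sum_{y\notin J}\nu_y^2=O(\zeta^2/s), \tag{5}$$
and also
$$\|h'-\phi_*h\|_1\le2W+O(\zeta). \tag{6}$$

**Step 3: what the positivity tests exclude.** Let $M=1+W+\|h^+\|_1$.

**Claim.** *Let $0\le i,j\le\Lambda$, let $F\subseteq J$ have size $2^i$, and let*
$$\tau\ge\frac{\delta'}{500}\max\left(\frac1s,\ \frac M{2^{i+j}\Lambda^2}\right). \tag{7}$$
*Put $U_y=f(X\cap\phi^{-1}(y))$, where $X\sim(\Sigma,2^{-j})$. Then some $y\in F$ has $\Pr[U_y\le-\tau]<1/4$.*

*Proof.* Suppose not, and consider the positivity test $(i,j)$, whose density is $\rho=\kappa2^{-i-j}$.Let $Z=\sum_{y\in Y\setminus F}U_y$. Then
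$$Z\le h^+(X\cap\phi^{-1}(Y))+2^{-j}\nu^+(Y\cap J)+2^{-j}\nu(Y\setminus J)+\Delta,$$
where
$$\Delta=\sum_{y\in Y\setminus F}\left(l(X\cap\phi^{-1}(y))-2^{-j}\nu_y\right).$$
By (5), the first two terms are nonnegative with total expectation $O(\rho M)$, and the third has mean $O(\rho\zeta)$ and variance $O(\rho\zeta^2/s)$. By (4), $\mathbf E\Delta^2\le\rho\|l\|_2^2=O(\rho\zeta^2/s)$. We also have $\theta_\rho\le\theta+\zeta\sqrt{\rho/s}$ and $\zeta\sqrt{\rho/s}\le\rho+\theta$. So both $\mathbf EZ^+$ and $\theta_\rho$ are $O(\rho M+\theta)$.

By (7), $\rho M+\theta\le1000\sqrt c\,\tau$. For small $c$ it follows that $\theta_\rho\le\tau/2$ and $\mathbf EZ^+\le\tau/4$. In particular $Z\le\tau/2$ with probability at least $1/2$.

Independently of $Z$, with probability at least $\kappa(1-\kappa)/4\ge\kappa/5$ the set $Y$ contains exactly one $y\in F$ and this $y$ has $U_y\le-\tau$. When both events occur, the value of the test is at most $-\tau/2\le-\theta_\rho$. The test therefore fails with probability at least $\kappa/10>2\beta$, although the link is good. □

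We will use the following pigeonhole fact. If at most $20s$ positive numbers have sum $x>0$, then for some $0\le i\le\Lambda$ there are $2^i$ of them which are each at least $x/(2^i\Lambda)$. Indeed, if the numbers are $x_1\ge x_2\ge\cdots$, then $x\le\sum_i2^ix_{2^i}$, and this sum has at most $\Lambda$ terms.

**Step 4: the heavy parts are nearly nonnegative.** Apply Steps 2 and 3 to the identity link of $\alpha$. For that link $J=S$ and $W=0$. Let $W_0=\|h^-\|_1$, and suppose that $W_0>\delta'$. By (4), $M\le3+W_0\le4W_0/\delta'$.

By (3), the entries of $h^-$ which are smaller than $\delta'/(20s)$ have sum at most $W_0/2$. Among the others, the pigeonhole fact gives $2^i$ symbols $a$ with $f_a\le-\tau$, where
$$\tau=\max\left(\frac{\delta'}{20s},\ \frac{W_0}{2^{i+1}\Lambda}\right).$$
This contradicts the Claim with $j=0$. Hence $\|h^-\|_1\le\delta'$, and in the same way $\|h'^-\|_1\le\delta'$.

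**Step 5: the light part cannot cancel the heavy part.** Return to the given link, and suppose that $W>\delta'$. By Step 4 and (4), $M\le3+W\le4W/\delta'$. For $y\in J$ define
$$d_y=1+|S\cap\phi^{-1}(y)|+\theta^{-2}\sum_{a\in\phi^{-1}(y)}l_a^2 .$$
By (3) we have $\sum_{y\in J}d_y\le30s$. So the symbols with $\nu_y^-<\delta'd_y/(60s)$ contribute at most $W/2$ to $W$.

Group the remaining symbols of $J$ according to the integer $j$ for which $2d_y\le2^j<4d_y$. Here $1\le j\le\Lambda$, so some group contributes at least $W/(2\Lambda)$. By the pigeonhole fact, this group contains a set $F$ of $2^i$ symbols, each of which satisfies
$$2^{-j}\nu_y\le-2\tau,\qquad\text{where}\quad\tau=\max\left(\frac{\delta'}{480s},\ \frac W{2^{i+j+2}\Lambda^2}\right).$$
This $\tau$ satisfies (7), and $\theta\le\tau$ for small $c$.

Fix $y\in F$ and let $X\sim(\Sigma,2^{-j})$. The set $X$ misses $S\cap\phi^{-1}(y)$ with probability at least $1-2^{-j}d_y\ge1/2$. Independently, $l(X\cap\phi^{-1}(y))$ has mean at most $-2\tau$ and variance at most $2^{-j}d_y\theta^2\le\tau^2/2$, so it is at most $-\tau$ with probability at least $1/2$. Thus $\Pr[U_y\le-\tau]\ge1/4$ for every $y\in F$, which contradicts the Claim. Hence $W\le\delta'$.

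Combining this with (4), (6) and Step 4, we find that $h^+$ and $h'^+$ have total weight $1+O(\delta')$, and that $\|\phi_*h^+-h'^+\|_1=O(\delta')$. By (3) each of them has at most $10s$ nonzero entries, so their normalizations are $\mu_\alpha$ and $\mu_{\alpha'}$. Therefore
$$\|\phi_*\mu_\alpha-\mu_{\alpha'}\|_1=O(\sqrt c\,\delta),$$
which is at most $\delta$ when $c$ is small enough. (Lemma 3) ■
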